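\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Lower Bounds for Frank--Wolfe Algorithms under $(L_0,L_1)$-Smoothness on the Feasible Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Lower Bounds for Frank--Wolfe under $(L_0,L_1)$-Smoothness}
\institute{}
\maketitle

\begin{abstract}
Vyguzov and Stonyakin proved that each large-gradient iteration of their $(L_0,L_1)$-Frank--Wolfe algorithm multiplies the error by at most $1-r/(4eL_1D^2)$, if the feasible set has diameter $D$ and contains a ball of radius $r$ around the solution. We study how far this can be improved for convex functions that are $(L_0,L_1)$-smooth on the feasible set. The radius can be replaced by $\bar r=\max\{r,1/L_1\}$, even when $r=0$. We then prove a matching lower bound for large $\kappa=L_1D$ and high dimension. If $r\le D\kappa^{-2/3}$, every deterministic method that evaluates the objective only in the convex hull of its starting point and its oracle answers needs $\Omega(\kappa^2D/\bar r)$ linear minimizations to reach accuracy $L_0/L_1^2$. For methods that call the oracle only on averages of gradients, the condition $r\le cD/\ln\kappa$ suffices. Thus, with no assumption on $r$, the initial phase costs $\Theta(\kappa^3)$ calls. For functions that are $(L_0,L_1)$-smooth on the whole space, our lower bound on the rate holds during the first $c\kappa^2$ calls. Finally, if $r\ge1/L_1$ and the objective can be evaluated everywhere, $O(\kappa^2\ln^2\kappa)$ calls are enough.
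\end{abstract}

\section{Introduction}

The Frank--Wolfe (FW) method~\cite{fw,lp} accesses a compact convex set $Q$ through a linear minimization oracle (LMO). For an $L$-smooth convex objective and a set of diameter $D$, it reaches accuracy $\varepsilon$ after $O(LD^2/\varepsilon)$ calls. This is optimal in high dimension, because an $\varepsilon$-solution may have to combine that many vertices~\cite{jaggi,lan}. We refer to~\cite{braun} for a survey.

The $(L_0,L_1)$-smoothness condition of~\cite{zhang} lets the curvature grow with the gradient norm. The initial error may then be exponentially large, and a method must first cross a region of large gradients. Without constraints, this phase is well understood for convex objectives~\cite{gorbunov,vankov,everest}. Up to a logarithm, its cost in gradient calls is $L_1$ times the distance to the solution~\cite{everest}.

Vyguzov and Stonyakin~\cite{vs} adapted the short step of FW to this condition. Their Theorem~2 treats Polyak--{\L}ojasiewicz (PL) objectives with $B(x^*,r)\subseteq Q$. It shows that each iteration with $L_1\|\nabla f(x_k)\|\ge L_0$ contracts the error by $1-r/(4eL_1D^2)$, whatever the PL constant is. Their Theorem~3 gives an $O(1/k)$ rate for general convex objectives, with a constant that contains $\max_k\|\nabla f(x_k)\|$. We ask whether the contraction factor is optimal, and how long this phase can last. The iterates of FW never leave $Q$, so both estimates need the smoothness inequality only on $Q$. We work mainly under this assumption, and we say explicitly which lower bounds also hold under the global assumption stated in~\cite{vs}.

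Arguments that count vertices give only $\Omega(L_1^2D^2)$ calls at accuracy $L_0/L_1^2$~\cite{jaggi,lan}, so we need a set that reveals itself slowly. Chain constructions for the LMO appear in~\cite{grimmer} for strongly convex sets and in~\cite{sinha,weibel} for online learning. The last two papers are the closest to ours. Our first feasible set is a thickened variant of their chains of atoms, in which a linear function separates each prefix from the remaining atoms. Their adversary changes the loss in every round. We must encode the whole schedule in one convex function that obeys the $(L_0,L_1)$ inequality at every point of $Q$, while its values range over $e^{\Omega(L_1D)}$.

Our contributions are the following, with $\kappa=L_1D$ and $\bar r=\max\{r,1/L_1\}$. Theorem~\ref{th:upper} shows that the algorithm of~\cite{vs} contracts by $1-\bar r/(4eL_1D^2)$ while the error is large, also for boundary solutions. Theorems~\ref{th:hull} and~\ref{th:grad} are the main results. They show that, in high dimension, this rate is optimal up to a constant for $\Omega(\kappa^2D/\bar r)$ iterations. This holds for all hull methods (Definition~\ref{def:hull}) if $r\le D\kappa^{-2/3}$, and for the usual FW variants if $r\le cD/\ln\kappa$. For horizons up to $c\kappa^2$, the hard objective is globally smooth and meets every hypothesis of~\cite[Theorem~2]{vs}. Theorem~\ref{th:outside} shows that the restriction to the hull matters: for $r=1/L_1$, evaluating $f$ elsewhere lowers the cost from $\Theta(\kappa^3)$ to $O(\kappa^2\ln^2\kappa)$.

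\section{Preliminaries}

We study the problem
\[
\min_{x\in Q}f(x),
\]
where $f:\R^d\to\R$ is convex and twice continuously differentiable, and $Q$ is compact and convex with diameter at most $D$. Norms are Euclidean or spectral, and $B(x,r)$ is a closed ball.

\begin{definition}
Let $L_0,L_1>0$. The function $f$ is \emph{$(L_0,L_1)$-smooth on $Q$} if
\[
\|\nabla^2f(x)\|\le a(x):=L_0+L_1\|\nabla f(x)\|\qquad\text{for all }x\in Q.
\]
It is \emph{globally} $(L_0,L_1)$-smooth if this holds for all $x\in\R^d$.
\end{definition}

Let $x^*$ be a solution, and let $r\ge0$ satisfy $B(x^*,r)\subseteq Q$. The value $r=0$ imposes no condition. We write
\[
h(x)=f(x)-f(x^*),\qquad A=a(x^*),\qquad \kappa=L_1D,\qquad \bar r=\max\{r,1/L_1\},
\]
and assume $\kappa\ge3$ throughout. If $r>0$, then $x^*$ is a global minimizer and $A=L_0$.

An instance consists of $f$, $Q$, a point $x_0\in Q$ and a fixed selection $\mathrm{LMO}(g)\in\arg\min_{s\in Q}\ip gs$. The FW gap is $G(x)=\max_{s\in Q}\ip{\nabla f(x)}{x-s}\ge h(x)$. The $(L_0,L_1)$-FW algorithm of~\cite{vs} takes $s_k=\mathrm{LMO}(\nabla f(x_k))$ and
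\begin{equation}\label{eq:fw}
x_{k+1}=x_k+\alpha_k(s_k-x_k),\qquad
\alpha_k=\min\Bigl\{1,\frac{G(x_k)}{e\,a(x_k)\|s_k-x_k\|^2}\Bigr\}.
\end{equation}

\begin{definition}\label{def:hull}
A \emph{hull method} is a deterministic algorithm that receives $x_0,L_0,L_1,D,r$ and calls the LMO on arbitrary vectors. After $k$ calls with answers $s_0,\dots,s_{k-1}$, it can read $f$ and $\nabla f$ on all of $\conv\{x_0,s_0,\dots,s_{k-1}\}$ and nowhere else, and it outputs a point $x_k$ of this hull. It is \emph{gradient-directed} if each LMO query is a convex combination of gradients at points of the current hull.
\end{definition}

FW with any step-size rule is gradient-directed. So are the adaptive algorithm of~\cite{vs} and the away-step, pairwise and fully corrective variants. Conditional gradient sliding~\cite{lanzhou} is a hull method. Table~\ref{tab} collects the bounds.

\begin{table}[ht]
\centering
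\caption{LMO calls needed to reach $h(x)\le A/L_1^2$. The lower bounds are for large $\kappa$ and high dimension, and $c_1>0$ is an absolute constant.}\label{tab}
\begin{tabular}{|l|l|l|l|l|}
\hline
\textbf{Method}&\textbf{Smooth}&\textbf{Assumptions}&\textbf{Calls}&\textbf{Source}\\ \hline
$(L_0,L_1)$-FW&globally&&$O(\kappa^2\max_ka(x_k)/A)$&\cite{vs}\\ \hline
hull&globally&$r=0$&$\Omega(\kappa^2)$&\cite{jaggi,lan}\\ \hline
$(L_0,L_1)$-FW&on $Q$&&$O(\kappa^2D/\bar r)$&Th.~\ref{th:upper}\\ \hline
hull&on $Q$&$r\le D\kappa^{-2/3}$&$\Omega(\kappa^2D/\bar r)$&Th.~\ref{th:hull}\\ \hline
gradient-directed&on $Q$&$r\le c_1D/\ln\kappa$&$\Omega(\kappa^2D/\bar r)$&Th.~\ref{th:grad}\\ \hline
Algorithm~\ref{alg}&on $Q$&$r\ge1/L_1$&$O(\kappa^2\ln^2\kappa)$&Th.~\ref{th:outside}\\ \hline
\end{tabular}
\end{table}

\section{Convergence Rate of the $(L_0,L_1)$-FW Algorithm}

The inequalities of~\cite{gorbunov,vankov} that bound the gradient by the error assume global smoothness. We begin with substitutes that use only points of $Q$.

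\begin{lemma}\label{lem:self}
Let $f$ be $(L_0,L_1)$-smooth on $Q$. For all $x,y\in Q$,
\begin{align}
a(y)&\le e^{L_1\|y-x\|}a(x),\label{eq:a1}\\
a(x)&\le 2A+L_1G(x)/\bar r,\label{eq:a2}\\
a(x)&\le 6A+2L_1^2h(x)\ln\kappa.\label{eq:a3}
\end{align}
\end{lemma}

\begin{proof}
Along a segment in $Q$ with unit direction $v$, we have $|a'|\le L_1\|\nabla^2f\,v\|\le L_1a$ almost everywhere. This gives~\eqref{eq:a1}.

Write $x=x^*+\rho v$ with $\|v\|=1$, and let $\varphi(\tau)=f(x^*+\tau v)$, so that $\varphi'(0)\ge0$. The Hessian is positive semidefinite, hence $\|\nabla^2f\,v\|^2\le a\varphi''$ and $(\sqrt a)'\le\frac12L_1\sqrt{\varphi''}$. For $0\le\tau\le\rho$ it follows that
\begin{equation}\label{eq:int}
a(x^*+\tau v)\le2A+\frac{L_1^2}{2}\Bigl(\int_0^\tau\sqrt{\varphi''(s)}\,ds\Bigr)^2.
\end{equation}
For $\tau=\rho$, the Cauchy--Schwarz inequality bounds the squared integral by $\rho\varphi'(\rho)\le G(x)$. This proves~\eqref{eq:a2} if $\bar r=1/L_1$. If $\bar r=r$, it follows from $G(x)\ge\ip{\nabla f(x)}{x-x^*}+r\|\nabla f(x)\|\ge r\|\nabla f(x)\|$.

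If $\rho\le1/L_1$, then~\eqref{eq:a3} follows from~\eqref{eq:a1}. Otherwise take $\tau=\rho-1/L_1$. The squared integral is then at most
\[
\int_0^\tau(\rho-s)\varphi''(s)\,ds\cdot\int_0^\tau\frac{ds}{\rho-s}\le h(x)\ln\kappa .
\]
By~\eqref{eq:a1}, $a(x)$ is at most $e$ times the left-hand side of~\eqref{eq:int}. \qed
\end{proof}

\begin{theorem}\label{th:upper}
Let $f$ be $(L_0,L_1)$-smooth on $Q$. The errors $h_k=h(x_k)$ of algorithm~\eqref{eq:fw} satisfy
\[
h_{k+1}\le h_k\Bigl(1-\min\Bigl\{\frac{\bar r}{4eL_1D^2},\frac{h_k}{8eAD^2}\Bigr\}\Bigr).
\]
For $0<\varepsilon\le h_0$, we have $h_k\le\varepsilon$ whenever
\[
k\ge\frac{4eL_1D^2}{\bar r}\min\Bigl\{\kappa,\ln\frac{h_0}{\varepsilon}\Bigr\}+\frac{8eAD^2}{\varepsilon}+2 .
\]
\end{theorem}

\begin{proof}
A step has length at most $1/L_1$, so by~\eqref{eq:a1} the Hessian along it has norm at most $e\,a(x_k)$. As in~\cite[Lemma~2]{vs}, Taylor's formula gives $h_{k+1}\le h_k-\alpha_kG(x_k)/2$. By~\eqref{eq:a2}, $a(x_k)\le\max\{4A,2L_1G(x_k)/\bar r\}$. Therefore
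\[
\frac{\alpha_k}{2}\ge\min\Bigl\{\frac12,\frac{\bar r}{4eL_1D^2},\frac{G(x_k)}{8eAD^2}\Bigr\}.
\]
The second entry is below $1/2$, and $G(x_k)\ge h_k$. This proves the recursion.

The decrease is geometric while $h_k\ge2A\bar r/L_1$, and this threshold exceeds $A/L_1^2$. Integrating $\|\nabla f\|\le a/L_1$ from $x^*$ to $x_0$ and using~\eqref{eq:a1} gives $h_0\le e^\kappa A/L_1^2$. This accounts for the first term of the bound. Below the threshold, $1/h_k$ grows by at least $1/(8eAD^2)$ per iteration. \qed
\end{proof}

Compared with~\cite[Theorem~3]{vs}, the largest gradient norm on the trajectory is replaced by the gradient norm at the solution. The price is an initial phase of $O(\kappa^2D/\bar r)$ iterations. The next two sections show that this price cannot be avoided.

\section{Construction of the Hard Objective}\label{sec:obj}

In this section we fix reals $R\ge20$ and $n\ge2$ and integers $M,J\ge1$. We put
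\[
N=MJ,\quad \ell=400R,\quad D=5\ell\sqrt n,\quad \gamma=\frac7{n\ell},\quad
\eta=\frac1{2n},\quad \beta=\frac1{6D},\quad \mu=\frac{\beta}{ND^2}.
\]
We assume $M\le n\ell R/28$, so that $W:=e^{\gamma M}\le e^{R/4}$. Note that $\beta\le1/(42\ell)$. We also fix a unit vector $e_0$. We write $t(x)=\ip{e_0}{x}$ and $x^\perp=x-t(x)e_0$, and $\partial_t$ denotes the derivative along $e_0$.

\subsection{A smoothing operator}

Call a convex function $H:\R^d\to\R$ \emph{admissible} if, for some $\sigma>0$, all its subgradients $g$ satisfy $t(g)\ge\max\{\sigma,\|g^\perp\|\}$. Let $H_\eta$ be the convolution of $H$ with a fixed smooth radial probability density supported in $B(0,\eta)$. Define
\begin{gather*}
F(x)=\min_{v\perp e_0}H_\eta\bigl(x+v+\tfrac12\|v\|^2e_0\bigr),\\
\Sm H(x)=\frac1{1-e^{-R}}\int_0^Re^{-\tau}F(x+\tau e_0)\,d\tau .
\end{gather*}
The first operation applies the Moreau envelope to each level surface, viewed as a graph over $e_0^\perp$. The second smooths across the levels.

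\begin{lemma}\label{lem:smooth}
Let $H$ be admissible.
\begin{enumerate}
\item[(a)] $F$ and $\Sm H$ are convex and $C^\infty$. The quantities $F(x)$ and $\nabla F(x)$ are weighted averages of the values and of the gradients of $H$ on $B(x,2)$.
\item[(b)] With $\Gamma(x)=e^{-R}\partial_tF(x+Re_0)-\partial_tF(x)$, we have
\[
\|\nabla^2\Sm H(x)\|\le6\,\partial_t\Sm H(x)+4\Gamma(x)/(1-e^{-R}).
\]
\item[(c)] Let $H'\le H$ be admissible, and let $U\subseteq e_0^\perp$ be a subspace containing $g^\perp$ for every subgradient $g$ of $H'$. Suppose that $H=H'$ at all points
\begin{equation}\label{eq:loc}
x+\tau e_0+v+\xi,\qquad 0\le\tau\le R+1,\quad v\in U,\quad \|v\|\le1,\quad\|\xi\|\le\eta .
\end{equation}
Then $\Sm H$ and $\Sm H'$ have the same value and the same gradient at $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $H_\eta$ is smooth and admissible, and in particular increasing along $e_0$. Hence the minimized expression is jointly convex in $(x,v)$, and its Hessian in $v$ is at least $\sigma I$. So $F$ is convex, and the minimizer $v=v(x)$ is unique. It is smooth by the implicit function theorem. At $\hat x=x+v+\frac12\|v\|^2e_0$ we have
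\begin{equation}\label{eq:opt}
\nabla F(x)=\nabla H_\eta(\hat x),\qquad v=-\nabla H_\eta(\hat x)^\perp/\partial_tH_\eta(\hat x).
\end{equation}
Thus $\|v\|\le1$ and $B(\hat x,\eta)\subseteq B(x,2)$.

(b) For $p\perp e_0$, consider the curve
\[
x(\lambda)=x+\lambda p+\bigl(\lambda\ip vp-\tfrac12\lambda^2\|p\|^2\bigr)e_0 .
\]
The trial vector $v-\lambda p$ at $x(\lambda)$ leads to the same point $\hat x$. So $F(x(\lambda))$ is maximal at $\lambda=0$. Differentiating twice gives $\ip{\nabla^2F(x)p'}{p'}\le\|p\|^2\partial_tF(x)$, where $p'=p+\ip vp e_0$. A unit vector $p+se_0$ equals $p'+(s-\ip vp)e_0$, and $(s-\ip vp)^2\le2$. As $\nabla^2F\succeq0$, we obtain
\[
\|\nabla^2F\|\le2\,\partial_tF+4\,\partial_t^2F .
\]
Average this inequality with the weight $e^{-\tau}$ and integrate the last term by parts.

(c) We have $\Sm H\ge\Sm H'$ everywhere. By~\eqref{eq:opt}, the minimizer for $H'$ at $x+\tau e_0$ lies in $U$ and has norm at most $1$. Using it as a trial vector for $H$ gives $\Sm H(x)\le\Sm H'(x)$. So the smooth function $\Sm H-\Sm H'$ attains its minimum $0$ at $x$. \qed
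\end{proof}

\subsection{Chains and their objectives}

Let $e_0,\hat e_1,\dots,\hat e_J$ be orthonormal, let $z,u_1,\dots,u_N\in e_0^\perp$, and let $V_1,\dots,V_{N+1}$ be nonempty compact convex sets. Put
\begin{gather*}
\Lambda_k(x)=\frac{\ip{u_k}{x-z}}{\ell},\qquad Z_j(x)=\frac{\ip{\hat e_j}{x-z}}{\ell\sqrt J},\\
Q_k=\conv(V_1\cup\dots\cup V_k),\qquad Q=Q_{N+1}.
\end{gather*}
Let $U_k$ be the span of $u_1,\dots,u_k$ and of the vectors $\hat e_j$ with $jM\le k$.

\begin{definition}
These data form a \emph{chain} if the following conditions hold.
\begin{enumerate}
\item[(C1)] $\|u_k\|\le1$ for all $k$, and $|\ip{u_{k+1}-u_k}{v}|\le2\|v\|/n$ for $k<N$ and $v\in U_k$.
\item[(C2)] Each $x\in V_i$ satisfies $|t(x)|\le R$, $|\Lambda_k(x)|\le R/\ell$ for $k<i$, $\Lambda_k(x)=1$ for $k\ge i$, and $\sum_j\bigl(Z_j(x)-\ind{i\le jM}\bigr)^2\le R^2/(\ell^2J)$.
\item[(C3)] $B(z,R/4)\subseteq V_{N+1}$ and $Q\subseteq B(0,D/2)$.
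\end{enumerate}
\end{definition}

Fix a chain, and let $w_k=5e^{\gamma(N-k)}$ for $0\le k\le N$. For an interval of integers $I\subseteq\{1,\dots,J\}$ with $m\ge1$ elements, let $k(I)=M\max I$. Define the affine functions
\[
\phi_k=\Lambda_k-\frac12+\frac t\ell,\qquad
\phi_I=\frac1m\sum_{j\in I}Z_j-\frac14+\frac18\sqrt{\frac mJ}+\frac{t}{\ell\sqrt{mJ}} .
\]
For $1\le k\le N$, put
\begin{gather*}
\psi_k=\max\Bigl\{1,\ \max_{i\le k}w_i\phi_i,\ \max_{I:\,k(I)\le k}\tfrac14w_{k(I)}\phi_I\Bigr\},\\
H_k=\max_{1/2\le\alpha\le2w_0}\bigl\{2\alpha\psi_k-\alpha^2(1-t/\ell)\bigr\}.
\end{gather*}
Finally, let $P(x)=2+\beta(\|x^\perp-z\|+t(x))$, $H=\max\{H_N,P\}$ and $\varrho(x)=\frac\mu2\|x\|^2-\beta t(x)$. The hard objective and its truncations are
\[
f=\Sm H+\varrho,\qquad f_k=\Sm H_k+\varrho .
\]
The gradient $g$ of each affine piece of $\psi_k$ satisfies $\|g^\perp\|\le t(g)\le w_0/\ell$. Hence $H_k$, $P$ and $H$ are admissible. The subgradients of $H_k$ satisfy $g^\perp\in U_k$ and $t(g)\le8w_0^2/\ell$.

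The pieces $\phi_k$ make progress slow. On their own they would create a cliff: their weighted maximum collapses once $x$ puts less than half of its weight on the early sets. The pieces $\phi_I$ turn this cliff into a slope, but only near $Q$.

\begin{lemma}\label{lem:harnack}
If $x\in Q$ and $y,y'\in B(x,3R)$, then $\psi_N(y)\le4W\psi_N(y')$.
\end{lemma}

\begin{proof}
Write $x=\sum_i\lambda_iv_i$ as a convex combination with $v_i\in V_i$, and let $p_k=\sum_{i\le k}\lambda_i$. This sequence is nondecreasing and lies in $[0,1]$. Since $4R/\ell=0.01$, condition (C2) gives, on $B(x,3R)$,
\[
|t|/\ell\le0.01,\qquad|\Lambda_k-p_k|\le0.01,\qquad\sum_j(Z_j-p_{jM})^2\le0.01^2/J .
\]
With $\bar\phi_I=\frac1m\sum_{j\in I}p_{jM}-\frac14+\frac18\sqrt{m/J}$, it follows that on this ball
\begin{equation}\label{eq:profile}
\bigl|\phi_k-(p_k-\tfrac12)\bigr|\le0.02,\qquad|\phi_I-\bar\phi_I|\le\frac{0.02}{\sqrt{mJ}} .
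\end{equation}
In particular, $\phi_k\le0.52$ and $\phi_I<1$ there. We distinguish three cases, according to the piece that attains $\psi_N(y)$.

\textit{Case 1:} the piece is $w_k\phi_k$. Take $I=\{\lceil k/M\rceil\}$, so that $k\le k(I)<k+M$. Then $\phi_I(y')\ge p_k-0.27\ge\phi_k(y)>0$ and $w_k\le Ww_{k(I)}$, which gives the claim.

\textit{Case 2:} the piece is $\frac14w_{k(I)}\phi_I$ with $\max I<J$. Take $I'=I\cup\{1+\max I\}$. By monotonicity, the average of $p_{jM}$ over $I'$ is at least its average over $I$. Hence
\[
\bar\phi_{I'}-\bar\phi_I\ge\frac{\sqrt{m+1}-\sqrt m}{8\sqrt J}\ge\frac{0.05}{\sqrt{mJ}} .
\]
By~\eqref{eq:profile}, $\phi_{I'}(y')\ge\phi_I(y)>0$. Since $w_{k(I)}=Ww_{k(I')}$, the claim follows.

\textit{Case 3:} the piece is the constant, or it has $\max I=J$. Then $\psi_N(y)\le w_N/4=5/4$, while $\psi_N(y')\ge1$. \qed
\end{proof}

\begin{proposition}\label{prop:f}
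For every chain, $f$ is $C^\infty$ and $\mu$-strongly convex, and the following hold.
\begin{enumerate}
\item[(i)] The global minimizer $x^*$ of $f$ satisfies $B(x^*,R/8)\subseteq Q$.
\item[(ii)] $f$ is $(10/\ell,6)$-smooth on $Q$. If $J=1$, it is globally $(10/\ell,6)$-smooth.
\item[(iii)] If $k\le N$ and $x\in Q_k$, then $\frac1{10}w_k^2\le h(x)\le\frac3{10}w_1^2$ and $\|\nabla f(x)\|\ge2/\ell$.
\item[(iv)] If $k\le N$ and $x\in Q_k$, then $f(x)=f_k(x)$ and $\nabla f(x)=\nabla f_k(x)$. Moreover, $g=\nabla f(x)-\mu x$ satisfies $g^\perp\in U_k$, $t(g)\ge2/\ell$ and $\|g\|\le\frac32t(g)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Smoothness and strong convexity follow from Lemma~\ref{lem:smooth}(a). Let $x\in Q$. On $B(x,3R)$ we have $1\le\psi_k\le0.52w_1$ by~\eqref{eq:profile}. The maximum defining $H_k$ is therefore attained at $\alpha=\psi_k/(1-t/\ell)$. So on this ball (almost everywhere, for the derivative)
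\begin{equation}\label{eq:tube}
H_k=\frac{\psi_k^2}{1-t/\ell},\qquad \partial_tH_k\ge\frac{\alpha^2}{\ell}\ge\frac{\psi_k^2}{2\ell},\qquad1.9\le P\le2.5 .
\end{equation}
Write $\psi_-=\min_{B(x,3R)}\psi_N\ge1$. If $\psi_-\ge2$, then $H=H_N>P$ on the ball, and Lemma~\ref{lem:smooth}(a) gives
\begin{equation}\label{eq:slope}
\partial_tF(x+\tau e_0)\ge\psi_-^2/(2\ell)\qquad\text{for }0\le\tau\le R .
\end{equation}

(i) For $x=z$ we may take all $p_k=0$. By~\eqref{eq:profile} and~\eqref{eq:tube}, $\psi_N=1$ and $H=P$ on $B(z,3R)$. Lemma~\ref{lem:smooth}(c) shows that $f=\Sm P+\varrho$ on $B(z,R)$. By the definition of $\Sm$,
\[
\Sm P(x)+\varrho(x)=\mathrm{const}+\beta\zeta(x^\perp)+\tfrac\mu2\|x\|^2,
\qquad\bigl|\zeta(x^\perp)-\|x^\perp-z\|\bigr|\le\tfrac12 .
\]
Indeed, convolution raises the norm by at most $\eta$, and the Moreau envelope lowers it by at most $1/2$. The minimizer $x^*$ of this function has $t(x^*)=0$. Comparison with the value at $z$ gives $\beta(\|x^*-z\|-\frac12)\le\frac\beta2+\frac{\mu D^2}8$, so $\|x^*-z\|\le2$. Thus $x^*$ is a local, and hence the global, minimizer of $f$. Now use (C3) and $R/4-2\ge R/8$.

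(ii) From $\nabla f(x^*)=0$ we get $\partial_t\Sm H(x^*)=\beta$ and
\[
\nabla f(x)=\bigl(\nabla\Sm H(x)-\nabla\Sm H(x^*)\bigr)+\mu(x-x^*).
\]
The two summands have a nonnegative inner product. Hence, for all $x\in\R^d$,
\begin{equation}\label{eq:grad}
\|\nabla f(x)\|\ge\partial_t\Sm H(x)-\beta .
\end{equation}
By Lemma~\ref{lem:smooth}(b), at every point with $\Gamma(x)\le2/\ell$ we obtain
\[
\|\nabla^2f(x)\|\le6\|\nabla f(x)\|+6\beta+\frac{8}{(1-e^{-R})\ell}+\mu\le6\|\nabla f(x)\|+\frac{10}\ell .
\]
It remains to bound $\Gamma$. Let $x\in Q$. Lemma~\ref{lem:harnack} and~\eqref{eq:tube} give $0\le H\le17W^2\psi_-^2$ on $B(x,3R)$. By convexity, $\partial_tH\le17W^2\psi_-^2/R$ on $B(x,2R)$. Therefore
\[
e^{-R}\partial_tF(x+Re_0)\le6800\,e^{-R/2}\,\frac{\psi_-^2}{\ell}\le\frac{\psi_-^2}{2\ell}.
\]
If $\psi_-\ge2$, then $\Gamma(x)\le0$ by~\eqref{eq:slope}. If $\psi_-<2$, then $\Gamma(x)\le2/\ell$ because $\partial_tF\ge0$.

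If $J=1$, then $w_0=5W$ and $\partial_tH\le200W^2/\ell$ on the whole space. So $\Gamma\le200e^{-R/2}/\ell\le2/\ell$ everywhere.

(iii) For $x\in Q_k$ we may take $p_k=1$. Then $\phi_k\ge0.48$ on $B(x,3R)$, and $\psi_-\ge0.48w_k\ge2.4$. By~\eqref{eq:slope},
\begin{equation}\label{eq:large}
\partial_t\Sm H(x)\ge2.88/\ell\ge2/\ell+\beta,
\end{equation}
and~\eqref{eq:grad} gives the bound on the gradient. By~\eqref{eq:tube} and Lemma~\ref{lem:smooth}(a),
\[
0.22w_k^2\le\Sm H(x)\le0.28w_1^2,\qquad1.9\le\Sm H(x^*)\le2.5 .
\]
Since $|\varrho|\le0.01$ on $Q$ and $w_k^2\ge25$, the bounds on $h(x)$ follow.

(iv) Let $y$ be a point of the form~\eqref{eq:loc} with $U=U_k$. It lies in $B(x,3R)$, so $\phi_k(y)\ge0.48$. For $i>k$, condition (C2) gives $\Lambda_i(x)=\Lambda_k(x)=1$. By (C1),
\[
\phi_i(y)-\phi_k(y)=\frac{\ip{u_i-u_k}{v+\xi}}{\ell}\le\frac{2(i-k)/n+2\eta}{\ell}\le\frac{3(i-k)}{n\ell}\le\gamma(i-k)\phi_k(y).
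\]
Hence $w_i\phi_i(y)\le w_k\phi_k(y)$. The pieces with $k(I)>k$ are at most $w_k/4<w_k\phi_k(y)$, and $P(y)\le2.5<H_k(y)$. Thus $H(y)=H_k(y)$, and Lemma~\ref{lem:smooth}(c) applies.

Consequently $g=\nabla\Sm H_k(x)-\beta e_0$, so $g^\perp\in U_k$. Inequality~\eqref{eq:large} gives $t(g)\ge2/\ell$. Admissibility gives $\|g^\perp\|\le t(g)+\beta\le1.02\,t(g)$, and hence $\|g\|\le\frac32t(g)$. \qed
\end{proof}

\section{Lower Bounds}

We return to arbitrary $L_0,L_1,D,r$, and put
\[
\theta=\frac{C\bar r}{L_1D^2},\qquad C=1.008\cdot10^8 .
\]
Below, $c\in(0,1/2]$ is a sufficiently small absolute constant. We have not tried to optimize $c$ or $C$.

\begin{definition}
Let $T\ge1$ be an integer. Consider an instance in which $f$ is strongly convex and $(L_0,L_1)$-smooth on $Q$, the diameter of $Q$ is at most $D$, and $B(x^*,\bar r)\subseteq Q$. It is \emph{$T$-hard} for a method if, for all $0\le k\le T$,
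\[
h(x_k)\ge\tfrac13e^{-\theta k}h(x_0),\qquad
h(x_k)>\frac{L_0}{L_1^2}\,e^{\theta(T-k)},\qquad
L_1\|\nabla f(x_k)\|\ge L_0 .
\]
\end{definition}

Both theorems below use the same parameters. The substitution $f\mapsto\lambda f(\sigma\,\cdot)$, $Q\mapsto Q/\sigma$ turns $(L_0,L_1,D,r)$ into $(\lambda\sigma^2L_0,\sigma L_1,D/\sigma,r/\sigma)$ and preserves $T$-hardness. So we may assume $L_1=6$, set $R=120\bar r\ge20$ and $\ell=400R$, and assume $L_0=10/\ell$. Put
\[
n=\Bigl(\frac D{5\ell}\Bigr)^2,\quad M_0=\Bigl\lfloor\frac{n\ell R}{28}\Bigr\rfloor,\quad M=\min\{T+1,M_0\},\quad J=\Bigl\lceil\frac{T+1}M\Bigr\rceil .
\]
Then $\sqrt n$ is an absolute multiple of $D/\bar r$, the number $n\ell R$ is an absolute multiple of $\kappa^2$, and $2\gamma=\theta$.

Each theorem assumes $T\le c\kappa^2D/\bar r$ and forces $D/\bar r$ to be large. For small $c$ we therefore have
\[
n\ge2,\qquad T+1\le N\le4T,\qquad J\le1+2T/M_0\le\sqrt n ,
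\]
and $J=1$ if $T\le c\kappa^2$. Also,
\[
\tfrac1{10}w_{k+1}^2=\tfrac13e^{-\theta k}\cdot\tfrac3{10}w_1^2,\qquad
\tfrac1{10}w_{k+1}^2\ge2.5\,e^{\theta(T-k)},\qquad L_0/L_1^2<1 .
\]
By Proposition~\ref{prop:f}, it thus suffices to find a chain for which
\begin{equation}\label{eq:goal}
x_k\in Q_{k+1}\qquad\text{for }0\le k\le T .
\end{equation}
In both constructions, $q=1-1/n$ and the vectors $e_0,e_1,\dots,e_N,\hat e_1,\dots,\hat e_J$ are orthonormal.

\subsection{Lower bound for hull methods}

\begin{theorem}\label{th:hull}
Let $1\le T\le c\min\{\kappa^2D/\bar r,\,(D/\bar r)^4\}$ and $d\ge25T$. Then every hull method has a $T$-hard instance in $\R^d$. If also $T\le c\kappa^2$, its objective is globally $(L_0,L_1)$-smooth.
\end{theorem}

\begin{proof}
\textit{The chain.} For small $c$ we have $N\le n^2$. Let
\[
u_k=\frac1{\sqrt n}\sum_{i=1}^kq^{k-i}e_i,\qquad z=-\frac{\ell}{\sqrt n}\sum_{i=1}^Ne_i-\ell\sqrt J\sum_{j=1}^J\hat e_j .
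\]
Then $\|u_k\|^2\le1/(1+q)$ and $u_{k+1}-u_k=-u_k/n+e_{k+1}/\sqrt n$, which gives (C1). With $\Lambda_0=0$, we have
\begin{equation}\label{eq:rec}
\Lambda_k(x)=q\Lambda_{k-1}(x)+\frac1n+\frac{\ip{e_k}x}{\ell\sqrt n},\qquad Z_j(x)=1+\frac{\ip{\hat e_j}x}{\ell\sqrt J}.
\end{equation}

Give $e_i$ the index $i$ and $\hat e_j$ the index $jM$. Let $E_k$ be the orthogonal complement of the vectors of index greater than $k$, and let $\Pi_k$ be the projector onto $E_k$. Put $B_k=E_k\cap B(\Pi_kz,R)$. Define $V_{N+1}=B_N=B(z,R)$ and
\[
V_i=\bigl\{y+\ell\sqrt n\,q\,(1-\Lambda_{i-1}(y))\,e_i:\ y\in B_{i-1}\bigr\},\qquad1\le i\le N .
\]
For $x\in V_i$ we have $\|\Pi_{i-1}(x-z)\|\le R$. This gives the bounds in (C2) on $t$, on $\Lambda_k$ for $k<i$, and on $Z_j$ for $jM<i$. By~\eqref{eq:rec}, $\Lambda_k(x)=1$ for $k\ge i$ and $Z_j(x)=1$ for $jM\ge i$. So (C2) holds. Next, $\|z\|^2=\ell^2(N/n+J^2)\le2\ell^2n$. Hence $\|x\|\le\|z\|+R+1.01\,\ell\sqrt n\le D/2$, and (C3) holds.

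\textit{The oracle.} The LMO uses the first set $V_i$ that contains a minimizer. This set is an injective affine image of the ball $B_{i-1}$. Either the minimizer in it is unique, or all its points tie and the LMO returns the image of the center.

Let the query $g$ lie in $E_k$. Since $\Pi_kV_i=B_k$ for every $i>k$, the sets $V_{k+1},\dots,V_{N+1}$ give the same minimum. So the answer lies in $Q_{k+1}$. On $V_i$ with $i\le k+1$, the cost is an affine function of $y\in B_{i-1}$. Its gradient within $E_{i-1}$ is $\Pi_{i-1}g-\sqrt n\,q\ip g{e_i}u_{i-1}$, where $u_0=0$. As $g\in E_k$, the answer is determined by $g$ and the vectors of index at most $k+1$.

\textit{The choice of the vectors.} We use a resisting oracle~\cite{ny}. Fix the vectors of index $0$ and $1$, and let $x_0=\ell\sqrt n\,q\,e_1\in V_1$. Call a choice of the vectors that are not yet fixed \emph{consistent} if they are orthogonal to all past queries.

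Suppose that, before the $k$-th call, the vectors of index at most $k$ are fixed. Suppose also that all consistent choices give the same history, with hull contained in $Q_k$. On this hull the method sees $f_k$ and $\nabla f_k$, by Proposition~\ref{prop:f}(iv). By~\eqref{eq:rec}, the function $f_k$ depends only on the fixed vectors. So the next query $g$ is the same for all consistent choices.

We add $g$ to the past queries and fix the vectors of index $k+1$ consistently. Now $g\in E_k$. Hence the answer lies in $Q_{k+1}$ and is the same for all remaining consistent choices. There is enough room, because $1+N+J+T\le d$. After $T$ calls, any consistent completion satisfies~\eqref{eq:goal}. \qed
\end{proof}

\subsection{Lower bound for gradient-directed methods}

Against gradient-directed methods the chain does not have to be hidden. It can then be exponentially long in $D/\bar r$.

\begin{theorem}\label{th:grad}
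Let $1\le T\le c\kappa^2D/\bar r$, $\ln(2T)\le cD/\bar r$ and $d\ge25T$. There are $f,Q,x_0$ in $\R^d$ that form a $T$-hard instance for every gradient-directed method and every selection of the LMO. If also $T\le c\kappa^2$, then $f$ is globally $(L_0,L_1)$-smooth.
\end{theorem}

\begin{proof}
\textit{The chain.} Let $\nu=\lceil\log_2N\rceil+1$. For small $c$ we have $\nu\le\sqrt n$. We use the standard dyadic factorization of the triangular matrix. Take $2^\nu-1<4N$ further orthonormal vectors, one for each dyadic subinterval of $\{1,\dots,2^{\nu-1}\}$. Split $\{1,\dots,k\}$ into at most $\nu$ dyadic intervals, and let $b_k$ be $\nu^{-1/2}$ times the sum of their vectors. Let $b_i'$ be $\nu^{1/2}$ times the sum over the $\nu$ dyadic intervals that contain $i$. Then $\|b_k\|\le1$, $\|b_i'\|=\nu$ and $\ip{b_k}{b_i'}=\ind{i\le k}$.

Put $z=0$, $V_{N+1}=B(0,R/4)$, and $V_i=\{v_i\}$ for $i\le N$, where
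\begin{gather*}
u_k=\frac1{\sqrt2}\sum_{i=1}^kq^{k-i}\Bigl(\frac{e_i}{\sqrt n}+\frac{b_i}n\Bigr),\\
v_i=\sqrt2\,\ell\,(\sqrt n\,q\,e_i+b_i')+\ell\sqrt J\sum_{j:\,jM\ge i}\hat e_j-R\Bigl(1-\frac i{2N}\Bigr)e_0 .
\end{gather*}
The last term breaks ties, like the shrinkage in~\cite{weibel}. We have $\|u_k\|\le1$ and
\[
u_{k+1}-u_k=-\frac{u_k}n+\frac{b_{k+1}}{\sqrt2\,n}+\frac{e_{k+1}}{\sqrt{2n}},
\]
which gives (C1). For $k<i$ we have $\Lambda_k(v_i)=0$. For $k\ge i$ we have $\Lambda_k(v_i)=q^{k-i+1}+(1-q^{k-i+1})=1$. Also $Z_j(v_i)=\ind{i\le jM}$, so (C2) holds. Finally, $\|v_i\|^2\le\ell^2(2n+2\nu^2+J^2)+R^2\le D^2/4$, which gives (C3).

\textit{The oracle.} Start from $x_0=v_1$, and suppose that the current hull lies in $Q_k$ with $k<N$. By Proposition~\ref{prop:f}(iv), the query has the form $g+\mu y$ with
\[
y\in Q,\qquad g^\perp\in U_k,\qquad t(g)\ge2/\ell,\qquad\|g\|\le\tfrac32t(g).
\]
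For $k<i\le N$, the vector $v_i$ is orthogonal to $U_k$, so $\ip g{v_i}=-R\,t(g)(1-i/(2N))$. On $V_{N+1}$ we have $\ip g\cdot\ge-\frac38R\,t(g)$. Hence, for the cost $g$, the point $v_{k+1}$ beats every point of $V_{k+2},\dots,V_{N+1}$ by at least
\[
\frac{R\,t(g)}{8N}\ge\frac1{1600N}.
\]
The term $\mu y$ changes such a difference by at most $\mu D^2/2=\beta/(2N)$, which is smaller. So every minimizer lies in $Q_{k+1}$, and~\eqref{eq:goal} follows by induction. \qed
\end{proof}

\begin{corollary}\label{cor}
Let $\kappa$ be sufficiently large and $c_1=c/3$. Consider the instances of all dimensions that have given parameters $L_0,L_1,D,r$ and are $(L_0,L_1)$-smooth on $Q$. The least number of LMO calls that guarantees $h(x)\le A/L_1^2$ is
\[
\Theta\Bigl(\frac{\kappa^2D}{\bar r}\Bigr)=\Theta\Bigl(\frac{(L_1D)^3}{1+L_1r}\Bigr)
\]
for hull methods if $r\le D\kappa^{-2/3}$, and for gradient-directed methods if $r\le c_1D/\ln\kappa$. Algorithm~\eqref{eq:fw} attains this order.
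\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{th:upper}. For the lower bound take $T=\lfloor c\kappa^2D/\bar r\rfloor$, and note that hard instances have $A=L_0$. In the first case $\kappa^2\le(D/\bar r)^3$, so Theorem~\ref{th:hull} applies. In the second case $\ln(2T)\le3\ln\kappa\le cD/\bar r$, so Theorem~\ref{th:grad} applies. \qed
\end{proof}

We now compare these bounds with the estimates of~\cite{vs}. Let $2/(cL_1)\le r\le c_1D/\ln\kappa$ and $T=\lceil L_1D^2/r\rceil$, so that $T\le c\kappa^2$. The objective of Theorem~\ref{th:grad} is then globally smooth and strongly convex, and~\cite[Theorem~2]{vs} applies to it. The first $T$ iterations all have large gradients, yet $h(x_T)\ge\frac13e^{-2C}h(x_0)$. In this range, the coefficient $1/(4e)$ in the factor $1-r/(4eL_1D^2)$ therefore cannot be raised above the absolute constant $2C+\ln3$.

For $r=0$ and large $\kappa$, Theorem~\ref{th:hull} keeps the error of any hull method above $e^{\Omega(\kappa)}A/L_1^2$ for $\Omega(\kappa^3)$ calls. So, under smoothness on $Q$, the quantity $\max_k\|\nabla f(x_k)\|$ in~\cite[Theorem~3]{vs} cannot be replaced by $\|\nabla f(x^*)\|$ during these calls, even at the cost of a factor polynomial in $\kappa$. By Theorem~\ref{th:upper}, after $O(\kappa^3)$ calls it can, at the cost of a constant factor.

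\section{An Algorithm with Queries outside the Hull}

Algorithm~\ref{alg} evaluates $f$ at possibly infeasible points, although it still needs smoothness only on $Q$. Such queries are known to help in nonsmooth projection-free optimization~\cite{moles,asgari}. We combine the queue update of Asgari and Neely~\cite{asgari} with Shor's normalized step~\cite{shor}
\[
\mathrm{Step}(y)=y-\delta\,\frac{\nabla f(y)}{\|\nabla f(y)\|},\qquad\delta=\frac1{2L_1},
\]
where $\mathrm{Step}(y)=y$ if $\nabla f(y)=0$. The normalized steps are counted by a distance argument, as in~\cite{gk}.

\begin{algorithm}
\caption{Projection-free method with queries outside the hull}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0\in Q$, $\varepsilon_0=L_0/(4L_1^2)$, $N=\lceil(80\kappa\ln\kappa)^2\rceil$
\State apply $\mathrm{Step}$ $\lceil4\kappa^2\rceil$ times from $x_0$; let $\hat f$ be the least value of $f$ at the visited points
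\State $y\gets x_0$, \ $g\gets0$
\For{$k=0,\dots,N-1$}
\While{$f(y)>\hat f+\varepsilon_0$}
\State $y\gets\mathrm{Step}(y)$
\EndWhile
\State $y_k\gets y$, \ $s_k\gets\mathrm{LMO}(g)$
\State $(y,g)\gets(y_k+g/N,\ g+s_k-y_k)$\label{line}
\EndFor
\State \textbf{Output:} $\bar s=\frac1N\sum_ks_k$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:outside}
Let $f$ be convex on $\R^d$ and $(L_0,L_1)$-smooth on $Q$, and let $r\ge1/L_1$. Algorithm~\ref{alg} returns $\bar s\in Q$ with $h(\bar s)\le L_0/L_1^2$. It uses $O(\kappa^2)$ gradients and $O(\kappa^2\ln^2\kappa)$ LMO calls and function values.
\end{theorem}

\begin{proof}
Here $\nabla f(x^*)=0$, and~\eqref{eq:a1} gives $h\le\frac12e^{1/2}L_0\delta^2\le\varepsilon_0$ on $B(x^*,\delta)$. If $h(y)>\varepsilon_0$, convexity then gives $\ip{\nabla f(y)}{y-x^*}\ge\delta\|\nabla f(y)\|$. So $\mathrm{Step}$ lowers $\|y-x^*\|^2$ by at least $\delta^2$. Since $D^2/\delta^2=4\kappa^2$, we get $f(x^*)\le\hat f\le f(x^*)+\varepsilon_0$.

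Consider $\Phi=\|y-x^*\|^2+\|g\|^2/N+D^2$, which is initially at most $2D^2$. Each inner step lowers $\Phi$ by at least $\delta^2$. Line~\ref{line} changes it by
\[
\frac2N\ip g{s_k-x^*}+\frac{\|g\|^2}{N^2}+\frac{\|s_k-y_k\|^2}N\le\frac2N\,\Phi ,
\]
because $\ip g{s_k-x^*}\le0$ and $\|s_k-y_k\|^2\le2D^2+2\|y_k-x^*\|^2$. Hence $\Phi\le2e^2D^2<15D^2$ throughout. The total increase is at most $30D^2$, so there are at most $128\kappa^2$ inner steps.

Let $\bar y=\frac1N\sum_ky_k$. By convexity, $h(\bar y)\le2\varepsilon_0$. The final vector $g$ equals $N(\bar s-\bar y)$, so
\[
\|\bar s-\bar y\|\le\frac{4D}{\sqrt N}\le\frac1{20L_1\ln\kappa}.
\]
By~\eqref{eq:a3}, $\|\nabla f(\bar s)\|\le5L_0/L_1+2L_1h(\bar s)\ln\kappa$. Using convexity and $\ln\kappa\ge1$, we conclude that
\[
h(\bar s)\le h(\bar y)+\|\nabla f(\bar s)\|\,\|\bar s-\bar y\|\le\frac{3L_0}{4L_1^2}+\frac{h(\bar s)}{10}.
\]
This gives $h(\bar s)\le L_0/L_1^2$. \qed
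\end{proof}

For $r=1/L_1$, every hull method needs $\Omega(\kappa^3)$ calls on the same class, by Corollary~\ref{cor}. In the $L$-smooth case there is no such gap, since the lower bounds of~\cite{jaggi,lan} hold for a fully known objective.

\section{Conclusion}

For convex objectives that are $(L_0,L_1)$-smooth on the feasible set, the initial phase of the $(L_0,L_1)$-FW algorithm lasts $O((L_1D)^3/(1+L_1r))$ iterations. For large $L_1D$ and in high dimension, this order is optimal among hull methods if $r\le D(L_1D)^{-2/3}$. It is optimal among gradient-directed methods if $r\le c_1D/\ln(L_1D)$. In the latter range, adaptive step sizes, away steps and full correction can improve the worst case only by a constant factor. For $r=1/L_1$, evaluating the objective outside the hull gains a factor of $L_1D$, up to logarithms.

For globally smooth objectives, our lower bound on the rate covers only the first $c(L_1D)^2$ calls. Such functions satisfy a stronger inequality than~\eqref{eq:a2} when the gradient is very large (see~\cite{vankov} and~\cite[Lemma~3.2]{everest}), and we do not claim the cubic bound for them. We also leave three questions unanswered. What is the complexity of general hull methods for $r>D(L_1D)^{-2/3}$? Does Theorem~\ref{th:hull} extend to randomized methods? Is the contraction factor of~\cite[Theorem~1]{vs} on strongly convex sets optimal among hull methods?

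\end{document}
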